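\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ppi}{{\boldsymbol\pi}}
\newcommand{\tpi}{\tilde{\pi}}

\title{Eventually Constant Equilibria under Time-Varying\\ Geometric Discounting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the discount factor of a Markov decision process (MDP) changes with time, the agent plays a game against its later selves. Gan, Hennes, Majumdar, Mandal, and Radanovic showed that this game has an eventually constant \emph{subgame perfect equilibrium} (SPE) if the discount factors converge to a non-degenerate point of $[0,1]$. We give a short proof of their theorem from first principles. Each policy receives one score, the sum of its values over all states. A policy with the highest score at one reference discount factor keeps the highest score near the limit, and so it can serve as the tail of an SPE. The proof is constructive and needs no description of the set of degenerate points. It also covers monotone convergence to a degenerate point and yields a brief existence proof for $\epsilon$-SPEs.
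\end{abstract}

\section{Introduction}

Geometric discounting has been the standard way to value a stream of rewards since \citet{samuelson1937}. With a fixed discount factor, a plan that is best today is still best tomorrow. An agent whose patience changes may instead want to abandon its earlier plans. Following \citet{strotz1955} and \citet{pollak1968}, one regards such an agent as a sequence of players, one for each time step, and looks for a subgame perfect equilibrium (SPE) among them.

\citet{gan2023} study this game on a finite MDP in which player $t$ discounts geometrically with its own factor $g(t)$. Their main existence theorem states that if $g(t)$ converges to a non-degenerate point, then there is an SPE in which all sufficiently late players use the same policy. Their proof describes the optimal policies over the whole range of discount factors. It shows through an analysis of return times that values are rational functions, deduces that there are finitely many degenerate points, and argues that the set of optimal policies is constant between those points. Backward induction then gives the equilibrium.

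In this paper, we show that this global description can be skipped. The late players need only one policy that is optimal near the limit. To find it, we rank policies by a single number. The winner at a suitable reference point either has the same score as a given rival at every discount factor, or beats that rival strictly near the limit.

\subsection{Contributions}

\begin{itemize}
\item We prove the existence theorem of \citet[Theorem~3.3]{gan2023} in full, including the limit $1$. The whole proof is in Section~\ref{sec:proof}. It uses Cramer's rule and elementary facts about polynomials and continuous functions. It quotes no result about MDPs, not even the existence of optimal policies.

\item The same argument shows that non-degeneracy is unnecessary when $g$ approaches its limit from one side, for example monotonically. An example shows that it cannot be dropped in general.

\item We make the reference point and the neighbourhood of the limit explicit, and we recover the existence of eventually constant $\epsilon$-SPEs in a few lines.
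\end{itemize}

\subsection{Related Work}

\citet{lattimore2014} prove by compactness that an SPE exists for general age-dependent discounting, without any claim that it is eventually constant. The closest work is that of \citet{gan2023}, whose proof is the only earlier one we know of the theorem considered here. We keep their model and their backward induction. They also prove that a decision version of computing an SPE is EXPTIME-hard, a separate result that we do not revisit. Theorem and lemma numbers refer to the arXiv version of their paper.

Our tools are classical. The use of Cramer's rule to control discount factors near $1$ is due to \citet{blackwell1962}, and our reference point for the limit $1$ comes from the usual presentation of his argument \citep{puterman1994,grandclement2023}. The comparison in Lemma~\ref{lem:score}(b) is the policy improvement step of \citet{howard1960}. Summing values over states is familiar from the linear programming approach \citep{depenoux1963}, and \citet{lehrer2016} study the value under an initial distribution as a maximum of rational functions. Our contribution is to combine these tools into a local argument for the equilibrium theorem.

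The partition of $[0,1)$ into intervals with constant sets of optimal policies goes back to \citet{smallwood1966}; see also \citet{hordijk1985} and \citet{feinberg2026}. Quoting it would lead to a proof along the lines of \citet{gan2023}, with the work moved into the citation. Our proof neither uses nor establishes this partition. Explicit bounds on the threshold in Blackwell's theorem are given by \citet{andersson2009}, \citet{grandclement2023}, and \citet{allamigeon2026}. The bound in Section~\ref{sec:complexity} is a crude one of the same kind.

\section{The Model}

An MDP has a finite set $S$ of $n$ states and a finite non-empty set $A_s$ of actions at each state $s$. Action $a\in A_s$ pays $R(s,a)\in\mathbb{R}$ and leads to state $s'$ with probability $P(s,a,s')$. The starting state plays no role below, since equilibrium conditions are imposed at every state.

A \emph{static policy} $\pi$ selects an action $\pi(s)\in A_s$ at each state, and $\Pi$ denotes the finite set of static policies. We write $r_\pi$ for the vector with entries $R(s,\pi(s))$ and $P_\pi$ for the stochastic matrix with entries $P(s,\pi(s),s')$. A \emph{dynamic policy} is a sequence $\ppi=(\pi_t)_{t=0}^\infty$ of static policies. It is \emph{eventually constant} if, for some $T$, we have $\pi_t=\pi_T$ for all $t\ge T$.

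\subsection{A Fixed Discount Factor}

Let $\gamma\in[0,1)$. Since $P_\pi$ is stochastic, the series $\sum_{k\ge0}\gamma^kP_\pi^k$ converges to the inverse of $I-\gamma P_\pi$. The value vector and the Q-function of $\pi$ are
\begin{equation}\label{eq:V}
V^\pi_\gamma=(I-\gamma P_\pi)^{-1}r_\pi,
\qquad
Q^\pi_\gamma(s,a)=R(s,a)+\gamma\sum_{s'\in S}P(s,a,s')V^\pi_\gamma(s').
\end{equation}
In particular, $V^\pi_\gamma(s)=Q^\pi_\gamma(s,\pi(s))$. As in \citet{gan2023}, we call $\pi$ \emph{optimal} for $\gamma$ if
\begin{equation}\label{eq:opt}
V^\pi_\gamma(s)=\max_{a\in A_s}Q^\pi_\gamma(s,a)\qquad\text{for all }s\in S,
\end{equation}
and we write $\Pi^*_\gamma$ for the set of these policies.

\begin{definition}[Equivalent policies]
Policies $\pi,\sigma\in\Pi$ are \emph{equivalent} if $V^\pi_\gamma=V^\sigma_\gamma$ for every $\gamma\in[0,1)$.
\end{definition}

\subsection{Varying Discount Factors: The Game}

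Fix a \emph{discount function} $g\colon\mathbb{N}\to[0,1)$. Player $t$ chooses $\pi_t$, which is used at time $t$ only. Its utility from state $s$ is
\[
u_t(\ppi|s)=\mathbb{E}\Bigl[\,\sum_{k=0}^\infty g(t)^k\,R\bigl(s_{t+k},\pi_{t+k}(s_{t+k})\bigr)\Bigm|s_t=s\Bigr].
\]

\begin{definition}[SPE]\label{def:spe}
A dynamic policy $\ppi$ is an \emph{SPE} if no player $t$ can increase $u_t(\ppi|s)$, at any state $s$, by changing $\pi_t$ alone.
\end{definition}

Let $Q_t(s,a)$ be the utility of player $t$ when it takes action $a$ at state $s$ and the later players follow $\ppi$. The definitions give the following at once.

\begin{observation}\label{obs:Q}
A dynamic policy $\ppi$ is an SPE if and only if $\pi_t(s)$ maximizes $Q_t(s,\cdot)$ for all $t$ and $s$. The function $Q_t$ depends on $\ppi$ only through $\pi_{t+1},\pi_{t+2},\dots$, and if these all equal $\pi$, then $Q_t=Q^\pi_{g(t)}$.
\end{observation}

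Randomized deviations do not help, because their utilities are averages of $Q_t(s,\cdot)$.

\subsection{An Example}\label{sec:example}

Suppose the only choice is at a state $s_0$ with actions $a_1,a_2,a_3$. These pay $(4,0)$, $(3,4)$, and $(0,10)$, respectively, over two steps, after which the process stays in a state with reward $0$. Their values are $4$, $3+4\gamma$, and $10\gamma$. Thus $a_1$ is best on $[0,\frac14]$, $a_2$ on $[\frac14,\frac12]$, and $a_3$ on $[\frac12,1)$.

If $g(t)\to\frac25$, every late player chooses $a_2$. If instead $g(t)=\frac12+(-1)^t/(t+5)$, the even players must choose $a_3$ and the odd players must choose $a_2$, so no SPE is eventually constant. Convergence of $g$ alone is therefore not enough.

\section{Existence of an Eventually Constant SPE}

In the example, the trouble comes from a tie between two different optimal policies at the limit. The hypothesis of \citet{gan2023} excludes such ties.

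\begin{definition}[Degenerate point]
A number $\gamma\in[0,1)$ is \emph{degenerate} if $\Pi^*_\gamma$ contains two policies that are not equivalent. The set of degenerate points is denoted by $\Gamma$.
\end{definition}

\begin{theorem}[\citealp{gan2023}]\label{thm:main}
If $g(t)$ converges to some $\gamma^*\in[0,1]\setminus\Gamma$, then there is an eventually constant SPE.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first reduce the theorem to finding one policy that is optimal for all late players. This step, summarized in Algorithm~\ref{alg:spe}, follows \citet{gan2023}.

\begin{lemma}\label{lem:tail}
If $\tpi\in\Pi^*_{g(t)}$ for all $t\ge T$, then some SPE has $\pi_t=\tpi$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Set $\pi_t=\tpi$ for $t\ge T$. These players have $Q_t=Q^{\tpi}_{g(t)}$, so they maximize $Q_t$ by \eqref{eq:opt}. For $t=T-1,\dots,0$ in turn, $Q_t$ is determined by the choices already made; let $\pi_t(s)$ maximize $Q_t(s,\cdot)$. By Observation~\ref{obs:Q}, the result is an SPE.
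\end{proof}

\begin{algorithm}[t]
\caption{Completing a constant tail by backward induction}\label{alg:spe}
\KwIn{a static policy $\tpi$, used by all players from time $T$ on}
\KwOut{the policies $\pi_0,\dots,\pi_{T-1}$}
\For{$t=T-1,\dots,0$}{
  $v\leftarrow V^{\tpi}_{g(t)}$\;
  \lFor{$i=T-1,\dots,t+1$}{$v\leftarrow r_{\pi_i}+g(t)P_{\pi_i}v$}
  choose $\pi_t(s)\in\argmax_{a\in A_s}\bigl(R(s,a)+g(t)\sum_{s'}P(s,a,s')v(s')\bigr)$ for each $s$\;
}
\end{algorithm}

To find $\tpi$, define the \emph{score} of a static policy $\pi$ as
\[
F_\pi(\gamma)=\sum_{s\in S}V^\pi_\gamma(s).
\]

\begin{lemma}\label{lem:score}
\textup{(a)} $F_\pi$ is a ratio of polynomials whose denominator has no zero in $[0,1)$.

\textup{(b)} A policy is optimal for $\gamma$ if and only if it has the highest score at $\gamma$.
\end{lemma}

\begin{proof}
Part (a) is Cramer's rule applied to \eqref{eq:V}, with denominator $\det(I-\gamma P_\pi)$.

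For (b), take $\pi,\sigma\in\Pi$ and put $d(s)=Q^\pi_\gamma(s,\sigma(s))-V^\pi_\gamma(s)$. Then $d=r_\sigma-(I-\gamma P_\sigma)V^\pi_\gamma$, so
\begin{equation}\label{eq:diff}
V^\sigma_\gamma-V^\pi_\gamma=(I-\gamma P_\sigma)^{-1}d=d+\gamma P_\sigma d+\gamma^2P_\sigma^2d+\cdots.
\end{equation}
If $\pi$ is optimal, then $d\le0$ for every $\sigma$, and hence $F_\sigma(\gamma)\le F_\pi(\gamma)$. If it is not, let $\sigma(s)$ maximize $Q^\pi_\gamma(s,\cdot)$ at each state. Then $d\ge0$ and $d\ne0$, and hence $F_\sigma(\gamma)>F_\pi(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose a reference point $\gamma_0\in[0,1)$. If $\gamma^*<1$, let $\gamma_0=\gamma^*$. If $\gamma^*=1$, let $\gamma_0$ exceed every zero in $[0,1)$ of those differences $F_\pi-F_\sigma$ that do not vanish identically. There are finitely many such zeros by Lemma~\ref{lem:score}(a).

Let $\tpi$ have the highest score at $\gamma_0$, and take any $\sigma\in\Pi$. The function $h=F_{\tpi}-F_\sigma$ is continuous on $[0,1)$, and $h(\gamma_0)\ge0$. Unless $h\equiv0$, it is positive at all discount factors close enough to $\gamma^*$:
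\begin{itemize}
\item If $\gamma^*=1$, then $h$ has no zero in $[\gamma_0,1)$, so it is positive on that interval.
\item If $\gamma^*<1$, then $h(\gamma^*)>0$, and continuity applies. Indeed, $h(\gamma^*)=0$ would put both $\tpi$ and $\sigma$ in $\Pi^*_{\gamma^*}$ by Lemma~\ref{lem:score}(b). Since $\gamma^*\notin\Gamma$, they would be equivalent, giving $h\equiv0$.
\end{itemize}
As $\Pi$ is finite and $g(t)\to\gamma^*$, the policy $\tpi$ has the highest score at $g(t)$ for all large $t$. Lemmas~\ref{lem:score}(b) and~\ref{lem:tail} now give the SPE.
\end{proof}

\paragraph{Remark}
The proof of Lemma~3.6 in \citet{gan2023} takes policies that are optimal at two different discount factors and concludes that a point where their values cross is degenerate. That step needs a further argument, since a third policy may be better at the crossing. In Section~\ref{sec:example}, for instance, $a_1$ and $a_3$ cross at $\frac25$, while $\Gamma=\{\frac14,\frac12\}$. The proof above has no such step.

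\subsection{Degenerate Limits}

Moving the reference point gives a little more than the theorem.

\begin{proposition}\label{prop:more}
\textup{(a)} For any $g$, an eventually constant SPE exists if and only if some static policy lies in $\Pi^*_{g(t)}$ for all large $t$.

\textup{(b)} Let $g(t)\to\gamma^*\in[0,1]$. If $g(t)\le\gamma^*$ for all large $t$, or $g(t)\ge\gamma^*$ for all large $t$, then an eventually constant SPE exists, even when $\gamma^*\in\Gamma$.
\end{proposition}

\begin{proof}
One direction of (a) is Lemma~\ref{lem:tail}. Conversely, if an SPE is constant from time $T$ on, then Observation~\ref{obs:Q} gives $\pi_T\in\Pi^*_{g(t)}$ for all $t\ge T$.

For (b), Theorem~\ref{thm:main} lets us assume $\gamma^*<1$. If $g(t)=\gamma^*$ for all large $t$, apply (a) to a policy with the highest score at $\gamma^*$. Otherwise, choose $\gamma_0\in[0,1)\setminus\{\gamma^*\}$ on the side from which $g$ approaches. Take it so close that no difference $F_\pi-F_\sigma\not\equiv0$ has a zero between $\gamma_0$ (included) and $\gamma^*$ (excluded). A policy with the highest score at $\gamma_0$ has the highest score on this whole interval, and by continuity also at $\gamma^*$. Now apply (a).
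\end{proof}

\paragraph{Remark}
Blackwell's theorem states that some static policy is optimal for all $\gamma$ close to $1$. It follows from Theorem~\ref{thm:main}. If it failed, we could cycle through $\Pi$ and pick $g(t)>t/(t+1)$ at which the current policy is not optimal. Then $g(t)\to1$, and Proposition~\ref{prop:more}(a) would rule out an eventually constant SPE. So every proof of Theorem~\ref{thm:main} also proves Blackwell's theorem, which explains the role of Lemma~\ref{lem:score}(a).

\section{Complexity of the Construction}\label{sec:complexity}

Given $\tpi$ and $T$, Algorithm~\ref{alg:spe} takes $T^2\cdot\mathrm{poly}(n,\max_s|A_s|)$ arithmetic operations. It remains to say how these inputs are obtained. Let $M$ be a positive integer with $|R(s,a)|\le M$ for all $s$ and $a$. We use a standard continuity estimate.

\begin{lemma}\label{lem:lip}
For all $\pi$, $s$, $a$ and all $\gamma,\gamma'\in[0,1)$,
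\[
\bigl|Q^\pi_\gamma(s,a)-Q^\pi_{\gamma'}(s,a)\bigr|\le\frac{M\,|\gamma-\gamma'|}{(1-\gamma)(1-\gamma')}.
\]
Taking $a=\pi(s)$ gives the same bound for the values.
\end{lemma}

\begin{proof}
We have $Q^\pi_\gamma(s,a)=\sum_k c_k\gamma^k$, where the expected reward $c_k$ at step $k$ is independent of $\gamma$ and satisfies $|c_k|\le M$. For $\gamma\ge\gamma'$, the difference is therefore at most $M\sum_k(\gamma^k-\gamma'^k)=M\bigl(\frac1{1-\gamma}-\frac1{1-\gamma'}\bigr)$ in absolute value.
\end{proof}

\begin{proposition}\label{prop:explicit}
\textup{(a)} Let $\gamma^*\in[0,1)\setminus\Gamma$ and $\tpi\in\Pi^*_{\gamma^*}$. Let $\Delta$ be the least positive number of the form $V^{\tpi}_{\gamma^*}(s)-Q^{\tpi}_{\gamma^*}(s,a)$, with $\Delta=\infty$ if there is none. Then $\tpi$ is optimal for every $\gamma\in[0,1)$ satisfying
\[
2M|\gamma-\gamma^*|\le\Delta(1-\gamma)(1-\gamma^*).
\]

\textup{(b)} Suppose all rewards and transition probabilities are integer multiples of $1/N$ for a positive integer $N$, and let $H=2n\bigl(N(M+3)\bigr)^{2n}$. Then every policy that is optimal for $1-1/H$ is optimal for all $\gamma\in[1-1/H,1)$.
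\end{proposition}

The proof is in the appendix. For rational data and a rational limit, $\tpi$ is thus obtained by solving one ordinary MDP whose discount factor has polynomial bit-size. We may take $T$ to be any time from which $g$ stays in the stated range.

\section{Approximate Equilibria}

\begin{definition}[$\epsilon$-SPE]
A dynamic policy $\ppi$ is an \emph{$\epsilon$-SPE} if no player $t$ can increase $u_t(\ppi|s)$ by more than $\epsilon$, at any state $s$, by changing $\pi_t$ alone.
\end{definition}

The same choice of tail gives the approximate existence result of \citet[Theorem~5.3]{gan2023}.

\begin{theorem}[\citealp{gan2023}]
If $g(t)$ converges to some $\gamma^*\in[0,1]$, then for every $\epsilon>0$ there is an eventually constant $\epsilon$-SPE.
\end{theorem}

\begin{proof}
If $\gamma^*=1$, apply Theorem~\ref{thm:main}. Otherwise, let $\tpi$ have the highest score at $\gamma^*$. By Lemmas~\ref{lem:score}(b) and~\ref{lem:lip}, for all $s$ and $a$,
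\[
Q^{\tpi}_{g(t)}(s,a)-V^{\tpi}_{g(t)}(s)\le\frac{2M\,|g(t)-\gamma^*|}{(1-g(t))(1-\gamma^*)}.
\]
The right-hand side is at most $\epsilon$ from some time $T$ on. Give $\tpi$ to all players $t\ge T$. By Observation~\ref{obs:Q}, none of them can gain more than $\epsilon$. Algorithm~\ref{alg:spe} gives the earlier players exact best responses.
\end{proof}

\section{Conclusion}

The tail of an eventually constant SPE can be found by maximizing one score at one discount factor. For a non-degenerate limit below $1$, continuity shows that the choice remains optimal nearby. For the limit $1$, this follows because a non-zero polynomial has finitely many roots. When $g$ oscillates around a degenerate point, every SPE may have to change forever, and it would be interesting to know when such an equilibrium can still be computed exactly.

\appendix
\section{Explicit Bounds}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

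\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
(a) Fix $s$ and $a$, and let $G(\gamma)=V^{\tpi}_\gamma(s)-Q^{\tpi}_\gamma(s,a)$. We must show that $G(\gamma)\ge0$ in the stated range. If $G(\gamma^*)>0$, then $G(\gamma^*)\ge\Delta$, and Lemma~\ref{lem:lip} gives the claim.

Suppose $G(\gamma^*)=0$, and let $\sigma$ agree with $\tpi$ except that $\sigma(s)=a$. In \eqref{eq:diff} with $\pi=\tpi$, the vector $d$ equals $-G(\gamma)$ at $s$ and $0$ elsewhere. Hence $V^\sigma_{\gamma^*}=V^{\tpi}_{\gamma^*}$, and $\sigma$ is optimal for $\gamma^*$ by Lemma~\ref{lem:score}(b). Since $\gamma^*\notin\Gamma$, the two policies are equivalent. Then \eqref{eq:diff} gives $d=0$ for every $\gamma$, so $G\equiv0$.

(b) Put $x=1-\gamma$. For a polynomial $w$ in $x$, let $\|w\|$ be the sum of the absolute values of its coefficients; this norm is submultiplicative. The matrix
\[
N(I-\gamma P_\pi)=N(I-P_\pi)+xNP_\pi
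\]
has entries in $\mathbb{Z}[x]$, and the norms in each row sum to at most $3N$. If one column is replaced by $Nr_\pi$, these sums are at most $N(M+3)$. The norm of a determinant is at most the product of its row sums. So, with $K=(N(M+3))^n$, Cramer's rule gives $F_\pi=p_\pi/q_\pi$ for integer polynomials satisfying $\|p_\pi\|\le nK$ and $\|q_\pi\|\le K$.

The numerator $w=p_\pi q_\sigma-p_\sigma q_\pi$ of $F_\pi-F_\sigma$ therefore satisfies $\|w\|\le2nK^2=H$. If $w\ne0$ and its lowest term has degree $k$, then
\[
|w(x)|\ge x^k\bigl(1-(H-1)x\bigr)>0\qquad\text{for }0<x\le1/H.
\]
Thus $\gamma_0=1-1/H$ is a valid reference point for the limit $1$. By Lemma~\ref{lem:score}(b) and the proof of Theorem~\ref{thm:main}, every policy that is optimal for $\gamma_0$ is optimal on $[\gamma_0,1)$.
\end{proof}

\end{document}
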